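# A smoothing Newton algorithm for monotone inequalities over a symmetric cone, convergent for every solvable analytic system

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $f(x)\preceq 0$, where the order comes from a symmetric cone and $f$ is continuously differentiable and monotone. We give a smoothing Newton algorithm that, from any starting point, stops at a strictly feasible point whenever there is one. Otherwise, the constraint violation of its outer iterates tends to the global infimum. If in addition $f$ is real analytic and the system is solvable, these iterates converge to a solution, with no constraint qualification or error bound. An example shows that this last conclusion can fail for $C^\infty$ maps. We also determine, up to a logarithm, the dimension-free deterministic oracle complexity of solvable systems. With a Lipschitz Jacobian it has order $\varepsilon^{-6/5}$, against $\varepsilon^{-2/5}$ for monotone equations. The upper bound is obtained by applying a method of Jiang and Yoon to our reformulation.

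**AMS subject classifications:** 90C33, 65K10, 47H05.

**Keywords:** symmetric cone, monotone inequalities, smoothing Newton algorithm, global convergence, finite termination, oracle complexity

## 1 Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, and let $K=\{x^2:x\in V\}$ be its symmetric cone [1]. We write $x\preceq 0$ if $-x\in K$, and $x\prec0$ if $-x\in\operatorname{int}K$. The projection of $x$ onto $K$ is $x_+$, and $x_-:=x_+-x$. Our subject is the system

$$f(x)\preceq 0. \tag{1.1}$$

Throughout, $f:V\to V$ is continuously differentiable and monotone, that is, $\langle f(x)-f(z),x-z\rangle\ge0$ for all $x,z$. The system is *strictly feasible* if $f(x)\prec0$ for some $x$. A *least-squares solution* is a global minimizer of $\|f(\cdot)_+\|$. When (1.1) is solvable, its least-squares solutions are exactly its solutions.

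Smoothing algorithms for (1.1) over the nonnegative orthant appear in [3, 4]. Lu and Zhang [2] treated all symmetric cones, and mixed systems over second-order cones were studied later in [5]. The main result of [2], Theorem 4.1 there, asserts that monotonicity alone makes the iterates bounded and their accumulation points solutions. As stated this cannot hold, since $f\equiv e$ is monotone and gives an unsolvable system. The boundedness argument works only while the smoothing parameter stays away from zero, so it does not cover solvable systems either (Remark 4.1).

Other approaches need more than solvability. Robinson's Newton method [6] is local and uses a constraint qualification. Least-squares methods such as [7] find stationary points of $\|f(\cdot)_+\|^2$. This suffices for affine $f$, but for nonlinear monotone $f$ such points need not be solutions. Chen and Mangasarian [8] obtain exact solutions by smoothing under Slater's condition, for convex inequalities.

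One can also embed (1.1) in the complementarity problem

$$x\preceq0,\qquad f(x)\preceq0,\qquad \langle x,f(x)\rangle=0, \tag{1.2}$$

and apply [9–11], but then (1.2) must be solvable. Recent path-following methods for linear and quadratic cone programs likewise need a primal–dual solution in order to recover a solution [12, 13]. Example 5.1 is a solvable polynomial system that has no strictly feasible point, no Lipschitz error bound and no solution of (1.2), and that has a spurious stationary point.

We therefore ask *whether a smoothing Newton algorithm can converge to a solution of (1.1) when all we know is that one exists*. For real analytic $f$ we show that it can. Theorem 4.1 gives the following for the outer iterates $x^k$ of our algorithm.

- The algorithm stops, at a strictly feasible point, if and only if (1.1) is strictly feasible.
- Otherwise $\|f(x^k)_+\|\to\inf_x\|f(x)_+\|$. The iterates are bounded if some least-squares solution is *balanced*, a condition defined in Section 2.2.
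- If $f$ is real analytic and the algorithm does not stop, then $x^k$ converges to a least-squares solution whenever one exists, and $\|x^k\|\to\infty$ when none does.

Our second result concerns worst-case cost. For monotone equations with Lipschitz $D^{p-1}f$, $p\ge2$, the optimal number of evaluations was recently shown to have order $\varepsilon^{-2/(3p-1)}$, up to a logarithm [14]; see also [15, 16]. Theorem 4.2 shows that for solvable monotone inequalities the corresponding order is $\varepsilon^{-2(p+1)/(3p-1)}$. That theorem concerns deterministic methods in unrestricted dimension, and its upper bound uses the method of [14] in place of our Newton iteration.

Instead of the equation $f(x)_+=0$ used in [2], we start from

$$f(y)+y_+=0. \tag{1.3}$$

This equation is monotone, and its solutions solve (1.1). It is suggested by the Brézis–Haraux theorem [17], by which the range of its left side has the same closure and interior as $f(V)+K$. However, (1.3) may be unsolvable even when (1.1) is solvable, and its regularized solutions then diverge. We show that in the analytic case they diverge only in directions along which $f$ is constant. A second equation removes those directions without having to identify them.

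The regularization is that of Browder and Tikhonov [18], which has been combined with smoothing in [2, 9, 11]. Describing inconsistent problems by a least-norm vector follows Pazy [19].

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the two theorems. Section 5 works out two examples, and Section 6 closes with remarks.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

The following facts can be found in [1]. Every $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$ in a Jordan frame $\{c_i\}$. We use the inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$, so Jordan frames are orthonormal and $\|x\|^2=\sum_i\lambda_i(x)^2$.

The cone $K$ is self-dual and consists of the elements with nonnegative eigenvalues. We have $x_+=\sum_i\max\{\lambda_i(x),0\}c_i$. By Moreau's decomposition, $x_+$ is the element of least norm in $x+K$.

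The operator $\mathcal L_xy:=x\circ y$ is symmetric, and it is positive definite when $x\succ0$. If $x$ and $y$ share a Jordan frame, then $\mathcal L_x$ and $\mathcal L_y$ commute.

### 2.2 Basic results

We use the Chen–Harker–Kanzow–Smale smoothing function

$$\phi(\mu,y):=\tfrac12\left(y+\sqrt{y^2+4\mu^2e}\right),$$

which is half the function in [2]. Note that $\phi(0,y)=y_+$.

**Proposition 2.1** *Let $\mu\ge0$, $s=\phi(\mu,y)$ and $u=s-y$.*

(i) *The elements $s,u$ lie in $K$ and share a Jordan frame, in which corresponding eigenvalues have product $\mu^2$. In particular $\langle s,u\rangle=r\mu^2$.*

(ii) *If $\mu>0$, then $\phi(\mu,\cdot)$ is continuously differentiable and monotone.*

**Proof.** In a frame of $y$, the eigenvalues of $s$ and $u$ are $\frac12\big(\sqrt{\lambda_i(y)^2+4\mu^2}\pm\lambda_i(y)\big)$. This gives (i).

For (ii), put $c=\sqrt{y^2+4\mu^2e}\succ0$. The implicit function theorem applied to $c^2=y^2+4\mu^2e$ gives $D_y\phi=\frac12(I+\mathcal L_c^{-1}\mathcal L_y)=\mathcal L_c^{-1}\mathcal L_s$. This is a product of commuting symmetric positive definite operators, so it is positive definite. ∎

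We need three classical facts, due to Minty, about a continuous monotone map $F:V\to V$ [20, Chapter 12].

- (M1) $F(x)=w$ if and only if $\langle w-F(z),x-z\rangle\ge0$ for all $z$. In particular $F^{-1}(w)$ is convex.
- (M2) $F+\alpha I$ is bijective for every $\alpha>0$.
- (M3) The closure of $F(V)$ is convex.

By (M3), the set $C:=\operatorname{cl}(f(V)+K)$ is convex. Let $v$ be its element of least norm, so that

$$\|q-v\|^2\le\|q\|^2-\|v\|^2\qquad(q\in C). \tag{2.1}$$

Since $f(x)_+$ is the least-norm element of $f(x)+K$, we have $\|v\|=\inf_x\|f(x)_+\|$. Moreover, $x$ is a least-squares solution if and only if $f(x)_+=v$.

Let $E$ be the span of all differences $f(z)-f(z')$, and let $P$ be the orthogonal projector onto $E$. These objects are used only in the analysis. Put

$$N(x):=\{d\in V: f(x+td)=f(x)\text{ for all }t\ge0\}.$$

We call $x$ **balanced** if $N(x)=-N(x)$. In words, whenever $f$ is constant on a half-line starting at $x$, it is constant on the whole line.

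**Proposition 2.2**

(i) *$N(x)=\{d:\langle f(z)-f(x),d\rangle\le0\text{ for all }z\}$. Hence $N(x)\cap-N(x)=E^\perp$ and $f(x)=f(Px)$.*

(ii) *Let $\bar x$ be balanced. If $\{f(y^k)\}$ and $\{\langle f(y^k)-f(\bar x),y^k-\bar x\rangle\}$ are bounded, then $\{Py^k\}$ is bounded.*

(iii) *If $f$ is real analytic, then every point is balanced and $f$ is injective on $E$.*

**Proof.** (i) This recession formula is standard [20, Chapter 12], and the proof is short. If $d\in N(x)$, then $\langle f(z)-f(x),z-x-td\rangle\ge0$ for all $t\ge0$, and we let $t\to\infty$. Conversely, if $d$ satisfies the stated inequalities, then $\langle f(x)-f(z),x+td-z\rangle\ge0$ for all $z$ and $t\ge0$. So $f(x+td)=f(x)$ by (M1).

(ii) Fix $z$. Monotonicity between $y^k$ and $z$, together with $f(z)-f(\bar x)\in E$, gives

$$\langle f(z)-f(\bar x),Py^k-z\rangle\le\langle f(y^k)-f(\bar x),y^k-\bar x\rangle+\langle f(y^k)-f(\bar x),\bar x-z\rangle.$$

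The right side is bounded in $k$. Suppose that, along a subsequence, $\|Py^k\|\to\infty$ and $Py^k/\|Py^k\|\to d$. Then $d$ is a unit vector in $E$, and $\langle f(z)-f(\bar x),d\rangle\le0$ for every $z$. By (i), $d\in N(\bar x)=E^\perp$, a contradiction.

(iii) An analytic function on $\mathbb R$ that is constant on an interval is constant, so every point is balanced. Suppose that $f(x)=f(x')$ with $x,x'\in E$. By (M1), $f$ is constant on the segment $[x,x']$, and hence on the line through it. Thus $x'-x\in E\cap E^\perp=\{0\}$. ∎

The next estimate underlies all our upper bounds.

**Proposition 2.3** *Let $\mu\ge0$, $\alpha>0$ and $y\in V$. Put*

$$s=\phi(\mu,y),\qquad u=s-y,\qquad g=f(y)+s,\qquad a=g+\alpha y.$$

*Then for all $z\in V$ and $w\in K$, with $q=f(z)+w$,*

$$
\begin{aligned}
&\langle f(y)-f(z),y-z\rangle+\Big\|s-\frac{w+z}2\Big\|^2+\langle w,u\rangle+\frac{\|g\|^2-\|q\|^2}{2\alpha}\\
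&\qquad\le\frac{\|w-z\|^2}4+r\mu^2+\frac{\|a-\alpha z\|^2}{2\alpha}.
\end{aligned}\tag{2.2}
$$

*The first three terms on the left are nonnegative.*

**Proof.** We have $f(y)-f(z)+(s-w)=g-q$, and we take the inner product of this identity with $y-z$. Since $y=s-u$, Proposition 2.1 gives

$$\langle s-w,y-z\rangle=\langle s-w,s-z\rangle+\langle w,u\rangle-r\mu^2,$$

where

$$\langle s-w,s-z\rangle=\Big\|s-\frac{w+z}2\Big\|^2-\frac{\|w-z\|^2}4. \tag{2.3}$$

Since $\alpha y=a-g$,

$$
\begin{aligned}
\alpha\langle g-q,y-z\rangle&=-\tfrac12\big(\|g\|^2-\|q\|^2+\|g-q\|^2\big)+\langle g-q,a-\alpha z\rangle\\
&\le-\tfrac12\big(\|g\|^2-\|q\|^2\big)+\tfrac12\|a-\alpha z\|^2.
\end{aligned}
$$

Combining these relations gives (2.2). The last assertion follows from monotonicity and the self-duality of $K$. ∎

## 3 A smoothing Newton algorithm

For $\mu>0$ define $H_\mu:V\times V\to V\times V$ by

$$H_\mu(x,y):=\begin{pmatrix}f(y)+\phi(\mu,y)+\mu^4y\\ f(x)-f(y)+\mu^5x\end{pmatrix}. \tag{3.1}$$

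The first component smooths and regularizes (1.3). The second seeks a point $x$ of small norm at which $f$ takes nearly the same value as at $y$.

**Algorithm 3.1**

**Step 0** Choose $\delta,\sigma\in(0,1)$ and any $(x,y)\in V\times V$. Set $k=0$.

**Step 1** Put $\mu=\mu_k:=2^{-k}$. If $\|H_\mu(x,y)\|\le\mu^6$, go to Step 4.

**Step 2** Solve the linear system

$$DH_\mu(x,y)\Delta=-H_\mu(x,y). \tag{3.2}$$

**Step 3** Find the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H_\mu((x,y)+t\Delta)\|\le(1-\sigma t)\|H_\mu(x,y)\|. \tag{3.3}$$

Replace $(x,y)$ by $(x,y)+t\Delta$ and return to Step 1.

**Step 4** Set $(x^k,y^k)=(x,y)$. If $f(x^k)\prec0$, stop. Otherwise increase $k$ by one and return to Step 1.

**Theorem 3.1** *The system (3.2) is uniquely solvable and the line search is finite. For each $k$, Step 4 is reached after finitely many Newton steps.*

**Proof.** Fix $\mu=\mu_k$. In the variable order $(y,x)$, the derivative $DH_\mu$ is block triangular, with diagonal blocks $Df(y)+D_y\phi(\mu,y)+\mu^4I$ and $Df(x)+\mu^5I$. Both have positive definite symmetric parts, so $DH_\mu$ is invertible.

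Let $\Omega$ be the set on which $\|H_\mu\|$ is at most its value at the start of iteration $k$. The first component of $H_\mu$ is strongly monotone in $y$, so $y$ is bounded on $\Omega$. Then $f(x)+\mu^5x$ is bounded on $\Omega$, and strong monotonicity bounds $x$. Hence $\Omega$ is compact, and $\|\Delta\|\le B\|H_\mu(x,y)\|$ on $\Omega$ for some constant $B$.

Since $DH_\mu$ is uniformly continuous on bounded sets, there is $\bar t\in(0,1]$ such that

$$\|H_\mu((x,y)+t\Delta)-(1-t)H_\mu(x,y)\|\le(1-\sigma)t\|H_\mu(x,y)\|$$

for all $(x,y)\in\Omega$ and $0<t\le\bar t$. Such $t$ satisfy (3.3). Every accepted step therefore has $t\ge\delta\bar t$, and $\|H_\mu\|$ decreases geometrically until the test in Step 1 is met. ∎

From now on, $a^k$ and $b^k$ denote the two components of $H_{\mu_k}(x^k,y^k)$, so that $\|a^k\|,\|b^k\|\le\mu_k^6$. We also put

$$s^k=\phi(\mu_k,y^k),\qquad u^k=s^k-y^k,\qquad g^k=f(y^k)+s^k=a^k-\mu_k^4y^k.$$

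Note that $g^k\in C$.

**Lemma 3.1** *The iterates satisfy*

$$\|x^k\|\le\|Py^k\|+\mu_k, \tag{3.4}$$

$$\|f(x^k)_+\|\le\|f(x^k)+s^k\|\le(1+\mu_k)\|g^k\|+3\mu_k^6. \tag{3.5}$$

**Proof.** Drop the index $k$ and put $b'=b/\mu^5$, so $\|b'\|\le\mu$. By Proposition 2.2(i), $f(Py)-f(x)=\mu^5(x-b')$. Monotonicity gives $\langle x-b',Py-x\rangle\ge0$, which is equivalent to

$$\|x-\tfrac12(Py+b')\|\le\tfrac12\|Py-b'\|.$$

This implies (3.4).

The first inequality in (3.5) holds because $s\in K$. For the second, use $f(x)+s=g+b-\mu^5x$ and

$$\mu^5\|x\|\le\mu\|a-g\|+\mu^6\le\mu\|g\|+2\mu^6.\qquad∎$$

## 4 Convergence and complexity

### 4.1 Convergence of Algorithm 3.1

Given $\bar x\in V$, we write

$$R=\max\{\|\bar x\|,\|f(\bar x)\|\},\qquad M=\sqrt{R^2+r}\ge1.$$

**Lemma 4.1** *If $\bar x$ is a least-squares solution, then all iterates satisfy*

$$\langle f(y^k)-f(\bar x),y^k-\bar x\rangle\le2M^2,\qquad\langle f(\bar x)_-,u^k\rangle\le2M^2,$$

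$$\|s^k\|\le3M,\qquad\|g^k-v\|\le2M\mu_k^2.$$

**Proof.** Apply (2.2) with $\alpha=\mu_k^4$, $z=\bar x$ and $w=f(\bar x)_-$. Then $q=v$ and $\|z\|,\|w\|\le R$. The right side is at most $R^2+r+\frac12(1+R)^2\le2M^2$.

By (2.1), the fourth term on the left is at least $\|g^k-v\|^2/(2\mu_k^4)$. So all four terms are nonnegative, and each is at most $2M^2$. The second term gives $\|s^k\|\le R+\sqrt2M\le3M$, and the others give the remaining bounds. ∎

**Theorem 4.1** *Let $f$ be continuously differentiable and monotone, and run Algorithm 3.1 from any starting point.*

(i) *The algorithm stops if and only if (1.1) is strictly feasible. If $f(\bar x)\preceq-\rho e$ with $\rho>0$, it stops at an index $k\le\lceil\log_2(6M^2/\rho)\rceil$.*

(ii) *If $\bar x$ solves (1.1), then every iterate satisfies*

$$\|f(x^k)_+\|\le7M\,4^{-k},\qquad\|x^k\|\le4M\,4^k.$$

*Suppose now that the algorithm does not stop.*

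(iii) *We have $f(x^k)_+\to v$. Hence every accumulation point of $\{x^k\}$ is a least-squares solution, and $\|x^k\|\to\infty$ if there is no least-squares solution.*

(iv) *If some least-squares solution is balanced, then $\{x^k\}$ is bounded and $\{f(x^k)\}$ converges.*

(v) *If $f$ is real analytic and a least-squares solution exists, then $\{x^k\}$ converges to a least-squares solution lying in $E$. In particular, for real analytic $f$ it converges to a solution whenever (1.1) is solvable.*

**Proof.** (i) If the algorithm stops, it has found a strictly feasible point. Conversely, let $f(\bar x)\preceq-\rho e$ and put $\kappa=M^2/\rho$. Since $\rho\le\|f(\bar x)\|\le M$, we have $\kappa\ge M\ge1$.

As $f(\bar x)_-\succeq\rho e$, Lemma 4.1 gives $\|u^k\|\le\operatorname{Tr}(u^k)\le2\kappa$. By Proposition 2.1(i),

$$\lambda_{\min}(s^k)=\frac{\mu_k^2}{\lambda_{\max}(u^k)}\ge\frac{\mu_k^2}{2\kappa}.$$

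Also $\|y^k\|\le\|s^k\|+\|u^k\|\le5\kappa$, so $\|g^k\|\le6\kappa\mu_k^4$. By (3.5), $\|f(x^k)+s^k\|\le15\kappa\mu_k^4$. Therefore

$$f(x^k)\preceq\Big(15\kappa\mu_k^4-\frac{\mu_k^2}{2\kappa}\Big)e.$$

The coefficient is negative once $\mu_k\le1/(6\kappa)$.

(ii) Here $v=0$, so $\|g^k\|\le2M\mu_k^2$ by Lemma 4.1. The first bound follows from (3.5). Next, $\|y^k\|=\mu_k^{-4}\|a^k-g^k\|\le3M\mu_k^{-2}$, and (3.4) gives the second bound.

(iii) Fix $z\in V$ and $w\in K$, and put $q=f(z)+w$. Multiplying (2.2) by $2\alpha=2\mu_k^4$ gives

$$\|g^k\|^2\le\|q\|^2+2\mu_k^4\big(\tfrac14\|w-z\|^2+r\mu_k^2\big)+\|a^k-\mu_k^4z\|^2.$$

Thus $\limsup\|g^k\|\le\|q\|$ for every $q\in f(V)+K$, and so $\limsup\|g^k\|\le\|v\|$. By (3.5), the same bound holds for $f(x^k)_+$. Both sequences lie in $C$, so (2.1) shows that $g^k\to v$ and $f(x^k)_+\to v$. By continuity, every accumulation point $x^*$ of $\{x^k\}$ has $f(x^*)_+=v$.

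(iv) Let $\bar x$ be a balanced least-squares solution. By Lemma 4.1, $f(y^k)=g^k-s^k$ is bounded, and so is $\langle f(y^k)-f(\bar x),y^k-\bar x\rangle$. Proposition 2.2(ii) shows that $\{Py^k\}$ is bounded. By (3.4), $\{x^k\}$ is bounded too.

Let $\hat y$ and $y'$ be accumulation points of $\{Py^k\}$. Since $s^k=g^k-f(Py^k)$, the corresponding subsequences of $\{s^k\}$ converge to

$$\hat s=v-f(\hat y)\in K,\qquad s'=v-f(y')\in K.$$

Apply (2.2) with $z=y'$ and $w=s'$, so that $q=v$. Discard the third and fourth terms on the left, which are nonnegative. By (2.3) and $f(y^k)-f(y')\in E$, we obtain

$$\langle f(Py^k)-f(y'),Py^k-y'\rangle+\langle s^k-s',s^k-y'\rangle\le r\mu_k^2+\tfrac12\mu_k^4(1+\|y'\|)^2.$$

Pass to the limit along the subsequence on which $Py^k\to\hat y$. Since $f(\hat y)-f(y')=s'-\hat s$, the result is

$$\langle\hat s-s',\hat s-\hat y\rangle\le0.$$

Exchanging the two accumulation points gives $\langle s'-\hat s,s'-y'\rangle\le0$. The sum of these inequalities is

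$$\|\hat s-s'\|^2+\langle f(\hat y)-f(y'),\hat y-y'\rangle\le0.$$

By monotonicity $\hat s=s'$, that is, $f(\hat y)=f(y')$. Hence $f(y^k)=f(Py^k)$ converges. Since $f(x^k)-f(y^k)=b^k-\mu_k^5x^k\to0$, the sequence $f(x^k)$ has the same limit.

(v) By Proposition 2.2(iii), part (iv) applies and $f$ is injective on $E$. Therefore $Py^k$ converges to some $y^*\in E$.

Let $x^*$ be an accumulation point of the bounded sequence $\{x^k\}$. Then $f(Px^*)=f(x^*)=f(y^*)$, so $Px^*=y^*$. By (3.4), $\|x^*\|\le\|y^*\|=\|Px^*\|$, which forces $x^*=Px^*=y^*$. Thus $x^k\to y^*$, and $y^*$ is a least-squares solution by (iii). ∎

The usual regularity conditions for fast local convergence yield finite termination here.

**Corollary 4.1** *Algorithm 3.1 stops after finitely many Newton steps if some solution $\bar x$ satisfies either of the following.*

(a) *Robinson's condition: $f(\bar x)+Df(\bar x)d\prec0$ for some $d$. This holds if $Df(\bar x)$ is nonsingular.*

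(b) *$N(\bar x)=\{0\}$. This holds if $f$ is strictly monotone.*

**Proof.** By Theorems 3.1 and 4.1(i), it suffices to prove strict feasibility. In case (a), for small $t>0$,

$$f(\bar x+td)=(1-t)f(\bar x)+t\big(f(\bar x)+Df(\bar x)d\big)+o(t)\prec0.$$

In case (b), Proposition 2.2(i) shows that the convex set $\operatorname{cl}f(V)$ has no supporting hyperplane at $f(\bar x)$, so it contains a neighborhood of $f(\bar x)$. It therefore meets the open set $-\operatorname{int}K$, and so does $f(V)$. ∎

**Remark 4.1** The proof of [2, Theorem 4.1] passes from $|\lambda_i(x^k)|\to\infty$ to $\mu_k|\lambda_i(x^k)|\to\infty$. This step is justified when $\inf_k\mu_k>0$, but the same proof goes on to show that $\mu_k\to0$. Boundedness is therefore not established there.

The quadratic rate in [2, Theorem 4.2] assumes that every element of the generalized Jacobian of

$$(\mu,x,y)\mapsto\big(\mu,\;y-f(x)-\mu x,\;2\phi(\mu,y)+\mu y\big)$$

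is nonsingular at the limit. This fails at every zero $(0,x^*,y^*)$. Indeed, $y^*-te\prec0$ for $t>0$, so the map is differentiable at $(0,x^*,y^*-te)$. There its first and third components have zero derivative in $(x,y)$, so its derivative is singular. Letting $t\downarrow0$ produces a singular element of the generalized Jacobian.

### 4.2 The optimal worst-case rate

The bounds in Theorem 4.1(ii) allow a point with violation $\varepsilon$ to have norm of order $1/\varepsilon$. We now show that in the worst case such growth can be avoided only at exponential cost, and we determine the number of evaluations needed.

Fix an integer $p\ge2$ and $L,R>0$. Let $\mathcal F$ be the class of systems (1.1), over all symmetric cones, such that $f$ is monotone, $D^{p-1}f$ is $L$-Lipschitz, and some solution $\bar x$ has $\|\bar x\|\le R$ and $\|f(\bar x)\|\le R$.

An *$\varepsilon$-solution* is a point with $\|f(x)_+\|\le\varepsilon$. A *query* at $x$ returns $f(x),\dots,D^{p-1}f(x)$. A deterministic method knows $K,L,R,\varepsilon$ and chooses each query as a function of the earlier answers. Its output counts as a query. Put

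$$\Lambda:=LR^{2p}/\varepsilon^{p+1}.$$

For the upper bound we use the following result of Jiang and Yoon [14].

> Let $F$ be monotone with $L$-Lipschitz $D^{p-1}F$, and let $A$ be a known maximal monotone operator. Suppose that $F+A$ has a zero within distance $D$ of the starting point. Then a deterministic method finds $y$ with $\operatorname{dist}(0,F(y)+A(y))\le\varepsilon$ using $O\big((LD^p/\varepsilon)^{2/(3p-1)}\log(LD^p/\varepsilon)\big)$ queries to $F$.

**Theorem 4.2** *There is $c_p>0$, depending only on $p$, such that the following holds whenever $\varepsilon>0$ is sufficiently small in terms of $p,L,R$.*

(i) *A deterministic method finds, for every system in $\mathcal F$, an $\varepsilon$-solution of norm at most $24R^2/\varepsilon$ using $O(\Lambda^{2/(3p-1)}\log\Lambda)$ queries.*

(ii) *Let $n=\lfloor c_p\Lambda^{2/(3p-1)}\rfloor$, and let $m$ be any integer with $2^m>n$. For every deterministic method there is a system in $\mathcal F$, with $K=\mathbb R_+^{4n+m}$ and $f\in C^\infty$, on which none of the first $n$ queries is an $\varepsilon$-solution. Moreover, none of the first $2^m-1$ queries is an $\varepsilon$-solution of norm less than $R^2/(3000\varepsilon)$.*

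**Proof.** (i) Let $\alpha=\varepsilon^2/(36R^2)\le1$ and $T(y)=f(y)+y_++\alpha y$. By (M2), $T$ has a zero $y^*$. Apply (2.2) at $y^*$ with $\mu=0$, $z=\bar x$ and $w=-f(\bar x)$. Here $a=q=0$ and $g=-\alpha y^*$, so

$$\tfrac\alpha2\|y^*\|^2\le R^2+\tfrac\alpha2R^2\le2R^2.$$

Thus $\|y^*\|\le12R^2/\varepsilon$ and $\alpha\|y^*\|\le\varepsilon/3$.

Run the method of [14] from the origin, with $F=f$, $A(y)=y_++\alpha y$ and $D=12R^2/\varepsilon$. Within the stated number of queries it finds $y$ with $\|T(y)\|\le\varepsilon/3$. Strong monotonicity gives $\alpha\|y-y^*\|\le\varepsilon/3$. Hence $\alpha\|y\|\le2\varepsilon/3$, which is the norm bound, and

$$\|f(y)_+\|\le\|f(y)+y_+\|\le\|T(y)\|+\alpha\|y\|\le\varepsilon.$$

(ii) We use a chain of hidden directions and a resisting oracle. These are standard tools [21], and a resisting oracle also gives the lower bound for equations in [14]. The additional ingredient is a variable $t$ that conceals a solution of small norm while keeping $f$ monotone.

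*Construction.* Fix $C^\infty$ functions $\theta,\omega:\mathbb R\to\mathbb R$ such that

- $\theta=0$ on $(-\infty,1]$, $0\le\theta'\le1$, and $\theta'=1$ on $[2,\infty)$;
- $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$, and $0\le\omega'\le2$.

Then $\theta(\tau)\ge\tau-2$ for all $\tau$. Put

$$\eta=\frac{R^2}{2048\,\varepsilon n^{3/2}},\qquad\lambda=\frac{\varepsilon}{\eta\sqrt n},\qquad\text{so that}\quad2048\,\lambda n^2\eta^2=R^2. \tag{4.1}$$

Let $d_1,\dots,d_n\in\mathbb R^{2n}$ be orthonormal, and let $\bar t\in\mathbb R^m$ satisfy $\bar t\le0$ and $\|\bar t\|\le R$. These vectors will be chosen at the end. Define $\beta(t)=\omega(16\|t-\bar t\|^2/R^2)$, so that $\|\nabla\beta\|\le16/R$. For $z,z',z''\in\mathbb R^{2n}$ and $t\in\mathbb R^m$, let

$$G(z,t)=\lambda\Big(z-4n\eta\,\beta(t)\,d_1-\eta\sum_{i=2}^n\theta\big(\langle d_{i-1},z\rangle/\eta\big)d_i\Big),$$

$$f(z',z'',t)=\big(G(z'-z'',t),\,-G(z'-z'',t),\,t\big).$$

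The point $\bar x=(0,0,\bar t)$ has $f(\bar x)=\bar x\le0$. It is therefore a solution of the required size.

*Monotonicity.* Take a direction $(h',h'',l)$, and put $h=h'-h''$ and $h_i=\langle d_i,h\rangle$. Since $0\le\theta'\le1$,

$$\langle D_zG\,h,h\rangle\ge\lambda\Big(\sum_{i=1}^nh_i^2-\sum_{i=2}^n|h_{i-1}h_i|\Big)\ge\frac\lambda2h_1^2.$$

The quadratic form of $Df$ in this direction is therefore at least

$$\frac\lambda2h_1^2-\frac{64\lambda n\eta}R|h_1|\,\|l\|+\|l\|^2.$$

By (4.1), $64\lambda n\eta/R=\sqrt{2\lambda}$, so this expression is a perfect square. Hence $f$ is monotone.

*Smoothness.* The linear terms do not contribute to $D^pf$. The $p$th derivative of $\eta\sum_i\theta(\langle d_{i-1},z\rangle/\eta)d_i$ has norm at most $\eta^{1-p}\sup|\theta^{(p)}|$, by orthonormality. Also $R^p\|D^p\beta\|$ is bounded by a constant depending only on $p$. So, for some $B_p$ depending only on $p$,

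$$\|D^pf\|\le B_p\Big(\lambda\eta^{1-p}+\frac{\lambda n\eta}{R^p}\Big)=B_p\Big(2048^p\,\frac{L\,n^{(3p-1)/2}}{\Lambda}+\frac{\varepsilon\sqrt n}{R^p}\Big).$$

Choose $c_p$ so that the first term contributes at most $L/2$. The second is $O(\varepsilon^{(2p-2)/(3p-1)})$, so it contributes at most $L/2$ for small $\varepsilon$. Thus the system belongs to $\mathcal F$.

*Approximate solutions with $\beta=1$.* Let $x=(z',z'',t)$ be an $\varepsilon$-solution with $\beta(t)=1$, and put $z=z'-z''$. Both $G$ and $-G$ are components of $f$, so $\|G(z,t)\|\le\varepsilon$.

Put $z_i=\langle d_i,z\rangle$ and $\gamma_i=\langle d_i,G(z,t)\rangle/\lambda$. Then $\sum_i|\gamma_i|\le\sqrt n\,\varepsilon/\lambda=n\eta$, and

$$z_1=4n\eta+\gamma_1,\qquad z_i\ge z_{i-1}-2\eta+\gamma_i\quad(2\le i\le n).$$

It follows that

$$z_i\ge n\eta\quad(1\le i\le n),\qquad\|x\|\ge\frac{\|z\|}{\sqrt2}\ge\frac{n^{3/2}\eta}{\sqrt2}\ge\frac{R^2}{3000\,\varepsilon}. \tag{4.2}$$

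*Choice of the $d_i$.* Let $f^\circ$ be the map obtained by replacing $\beta$ with the constant $1$, and answer the queries according to $f^\circ$. Write $z^j$ and $t^j$ for the values of $z'-z''$ and $t$ at the $j$th query. If the method stops early, repeat its last query.

After the $j$th query is made, for $j\le n$, choose a unit vector $d_j$ orthogonal to $d_1,\dots,d_{j-1}$ and $z^1,\dots,z^j$. This is possible because $2j-1<2n$. In the end $\langle d_i,z^j\rangle=0$ whenever $i\ge j$. Hence the summands with $i>j$ in $G$ vanish near $z^j$. The $j$th answer thus depends only on $d_1,\dots,d_j$, and the procedure is consistent.

After $n$ queries, $f^\circ$ is fixed. Continue until $2^m-1$ queries have been made.

*Choice of $\bar t$.* The set $\{t\le0:\|t\|\le R\}$ has $2^m$ times the volume of a ball of radius $R/4$. It therefore contains a point $\bar t$ at distance greater than $R/4$ from every $t^j$.

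With this choice, $f=f^\circ$ near every query, so the method makes the same queries on $f$. At all of them $\beta=1$. The first $n$ have $z_n=0$, so by (4.2) they are not $\varepsilon$-solutions. The assertion about norms also follows from (4.2). ∎

## 5 Examples

The two examples below are analyzed exactly.

**Example 5.1** Let $K=\{x\in\mathbb R^3:x_1\ge\sqrt{x_2^2+x_3^2}\}$ and

$$f(x)=(-1,\,-1,\,x_3^3-1).$$

This map is monotone and analytic. The solutions form the plane $x_3=1$, and none is strictly feasible.

The largest eigenvalue of $f(x)$ is $\sqrt{1+(x_3^3-1)^2}-1$, which is $O(|x_3-1|^2)$ near that plane. So no local Lipschitz error bound holds. Since $Df(0)=0$, the origin is a stationary point of $\|f(\cdot)_+\|^2$, although it is not a solution.

At a solution, $-f=(1,1,0)$. The elements of $K$ orthogonal to this vector are multiples of $(1,-1,0)$. A solution of (1.2) would therefore have both $x_3=1$ and $x_3=0$, so there is none. Similarly, a solution of (1.3) would have $y_3=1$, $y_+=(1,1,0)$ and $y_-$ a multiple of $(1,-1,0)$, which is impossible.

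Any accumulation point of $\{y^k\}$ would solve (1.3), so $\|y^k\|\to\infty$. Nevertheless, $E$ is the third coordinate axis, and Theorem 4.1(v) gives $x^k\to(0,0,1)$ from every starting point. The second equation in (3.1) is thus essential.

**Example 5.2** Let $K=\mathbb R_+^2$ and $\chi(\tau)=\tanh(\tau+1)$. Let $\psi$ be a nondecreasing $C^\infty$ function with $\psi=0$ on $(-\infty,-1]$ and $\psi'(\tau)\ge\exp(2\tau)$ for $\tau\ge0$. Put

$$f(x)=\big(\exp(x_1)\chi(x_2)^2+\psi(x_1),\ x_2\big).$$

The symmetric part of $Df$ is positive semidefinite exactly when

$$\exp(x_1)\chi(x_2)^2+\psi'(x_1)\ge\exp(2x_1)\chi(x_2)^2\chi'(x_2)^2.$$

Since $|\chi|,|\chi'|\le1$, the first term on the left suffices for $x_1\le0$, and the second for $x_1\ge0$. Hence $f$ is monotone.

The point $(-1,-1)$ is a solution, and every solution has $x_2=-1$. The first component of $f$ is nonnegative, so the algorithm does not stop.

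The scalar function $\tau\mapsto\tau+\phi(\mu_k,\tau)+\mu_k^4\tau$ has slope at least $1$ and takes the value $\mu_k$ at $0$. Hence $|y_2^k|\le\mu_k+\mu_k^6$, and $(1+\mu_k^5)x_2^k=y_2^k+b_2^k\to0$. No accumulation point of $\{x^k\}$ can then be a solution, so Theorem 4.1(iii) forces $\|x^k\|\to\infty$.

Thus the balance condition cannot be dropped from part (iv), and analyticity cannot be replaced by $C^\infty$ smoothness in part (v).

## 6 Remarks

For a real analytic monotone map, Theorem 4.1 describes the behavior of Algorithm 3.1 in every case. The algorithm stops at a strictly feasible point, or converges to a global minimizer of the violation, or diverges because no minimizer exists.

Since strict feasibility is not needed for convergence, mixed systems like those in [5] are covered too. Suppose that $(f_1,f_2)$ is monotone on $V\times\mathbb R^m$. The system $f_1\preceq0$, $f_2=0$ is equivalent to (1.1) for the cone $K\times\mathbb R_+^{2m}$ and the map

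$$(x,z',z'')\mapsto(f_1,f_2,-f_2)(x,z'-z'').$$

This map is monotone, and it is analytic when $(f_1,f_2)$ is.

The index $k$ in Theorem 4.1 counts outer iterations. Each consists of finitely many Newton steps, but we give no bound on their number, and we do not claim that Algorithm 3.1 attains the rate of Theorem 4.2. The proof of Theorem 4.1 uses only the test in Step 1, so Steps 2 and 3 may be replaced by any solver that meets it. We have not tested the algorithm numerically.
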